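\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator{\dML}{dML}
\DeclareMathOperator{\SSL}{SSL}

\title{Comparing the algebraic degrees of covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Stein's loss, the entropy loss and the symmetrized Stein's loss attach three algebraic degrees to an affine covariance model. Am\'endola and Zwiernik found in examples that these degrees increase in this order, and asked whether this holds for general models. We prove it for generic linear models of every dimension, for generic translates of an arbitrary linear space, and, with strict inequalities, for correlation matrices of every size. For generic linear models we obtain the sharp bounds $2\dML-1\le\ML\le\frac12\SSL$. We also show that the maximum likelihood degree of every affine covariance model is odd.
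\end{abstract}

\section{Introduction}

A covariance matrix that satisfies affine constraints is usually estimated by minimizing a loss function. The number of complex critical points of the loss measures the algebraic complexity of the estimator. For the entropy loss, which gives the maximum likelihood estimator, this number is the ML degree. For the Stein's loss it is the dual ML degree \cite{STZ}, and for the symmetrized Stein's loss it is the SSL degree of Am\'endola and Zwiernik \cite{AZ}. In every example that they computed,
\begin{equation}\label{eq:chain}
\dML\;\le\;\ML\;\le\;\SSL,
\end{equation}
and they left open whether this is true for general models \cite[Section~6]{AZ}. The first inequality is the algebraic reason for preferring dual estimation. The second says that a convex loss without logarithms can be algebraically harder than the likelihood.

Earlier work has computed these degrees one family at a time. The dual ML degree of a generic linear model is well understood through complete quadrics \cite{MMMSV}. Much less is known about its ML degree; see the survey \cite{DMS}, where this number is also called the reciprocal ML degree. There are formulas for pencils \cite{CMR,FMS}, nets of conics \cite{DKRS}, diagonal models \cite{EFSS}, and generic models of dimension at most four \cite{Man}. We know of no comparison of the degrees that does not go through such formulas.

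In this paper we compare the three numbers without computing them. We prove \eqref{eq:chain} for a generic translate $A+\cL$ of an \emph{arbitrary} linear space $\cL$ (Theorems~\ref{th:translate} and~\ref{th:ssl}). This covers generic affine models, and every model that fixes a given set of covariances at generic values. For generic linear models of any dimension we prove
\[
2\dML-1\;\le\;\ML\;\le\;\tfrac12\SSL
\]
(Theorems~\ref{th:transversal} and~\ref{th:ssl}). The lower bound needs only an explicit transversality condition. For the unrestricted correlation model both inequalities in \eqref{eq:chain} are strict for all $n\ge2$ (Theorem~\ref{th:corr}). Two further results hold for every affine covariance model. The second inequality is true when the two halves of the symmetrized loss use independent data (Proposition~\ref{prop:free}), and the ML degree is odd (Theorem~\ref{th:odd}). We do not prove \eqref{eq:chain} for every special model.

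Our method is to join two losses by a one-parameter family. The critical points then form a curve, and we look for a function on this curve whose zeros count one degree and whose poles count the other. Following critical points as Laurent series is familiar from likelihood degenerations \cite{ABFKST}. The main work is to rule out unwanted poles.

Section~\ref{sec:degrees} introduces the degrees and the curves. The two inequalities are proved in Sections~\ref{sec:first} and~\ref{sec:second}, and applied to correlation matrices in Section~\ref{sec:corr}. Section~\ref{sec:odd} treats parity, and Section~\ref{sec:further} gives examples and open questions.

\section{Three algebraic degrees}\label{sec:degrees}

Let $\S^n$ be the space of symmetric $n\times n$ matrices with the pairing $\<U,V\>=\tr(UV)$, and let $\S^n_0$ consist of those with zero diagonal. An \emph{affine covariance model} is given by $X=A+\cL$, where $\cL\subseteq\S^n$ is a real subspace and $A$ is positive definite. It is \emph{linear} if $A\in\cL$. When we count critical points, all spaces are complexified and $\Sigma$ is required to be invertible. We write $K=\Sigma^{-1}$ and $W=S^{-1}$. Up to constants, the entropy loss, the Stein's loss and the symmetrized Stein's loss are
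\[
\ell=\log\det\Sigma+\<S,K\>,\qquad
\ell^\vee=\<W,\Sigma\>-\log\det\Sigma,\qquad
\ell^s=\<W,\Sigma\>+\<S,K\>.
\]

\begin{dfn}
The degrees $\ML(X)$, $\dML(X)$ and $\SSL(X)$ are the numbers of nondegenerate complex critical points of $\ell$, $\ell^\vee$ and $\ell^s$ on $X$, for generic $S$.
\end{dfn}

The critical equations of $\ell$ and $\ell^\vee$ are affine-linear of full rank in $S$ and $W$, respectively. So the pairs consisting of data and a critical point form a smooth irreducible variety of dimension $\dim\S^n$. For generic data all critical points are therefore nondegenerate, and we recover the usual degrees. Both are positive, as one sees by taking $\Sigma=S=A$.

For $\ell^s$, the definition in \cite{AZ} counts all solutions. We will see in Proposition~\ref{prop:infinite} that there can be infinitely many. Our count is never larger, so our lower bounds apply to that definition too.

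All three degrees are invariant under $\Sigma\mapsto g\Sigma g^T$. We also use $\dML(\cL)$ when $\cL$ contains no positive definite matrix, in which case it may be zero.

\subsection{Curves of critical points}

We often use the implicit function theorem in the following form. A nondegenerate solution persists when the equations are perturbed, and exactly one solution of the perturbed equations converges to it.

Consider a function $\Phi=\sum_jc_j(z)\,G_j(x,\theta)$. Here $x$ is the vector of unknowns, $\theta$ is a vector of parameters, $z$ is a scalar, the $c_j$ are rational, and each $G_j$ is a rational function or the logarithm of one. To say that $\theta$ is generic, we work over the algebraic closure $k$ of $\CC(\theta)$. The pairs $(x,z)$ such that $x$ is a nondegenerate critical point form a smooth curve, and $z$ is nonconstant on each of its components. Let $\cC$ be its smooth projective model, which may be disconnected. We call the points of $\cC$ \emph{places}.

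At a place, every rational function becomes a Laurent series in $k(\!(u)\!)$. We say that $f$ is \emph{bounded} if $\ord f\ge0$, that $f\to0$ if $\ord f>0$, and that $f$ is a \emph{unit} if $\ord f=0$. The symbols $O$ and $o$ are used accordingly. The order of a matrix is the least order of an entry. Its eigenvalues are Laurent series in a root of $u$, and their order is at least that of the matrix.

We write $f'=df/du$. The derivations $\partial/\partial\theta_i$ extend uniquely to $k$, and then coefficientwise to $k(\!(u)\!)$. We denote the resulting gradient by $\nabla$.

\begin{lemma}\label{lem:chain}
At every place,
\begin{equation}\label{eq:env}
\sum_jc_j\,G_j'=0\qquad\text{and}\qquad\sum_jc_j\,\nabla G_j=\frac{\partial\Phi}{\partial\theta}.
\end{equation}
For every nonzero series $f$ we have $\ord\nabla f\ge\ord f$. Moreover, $\nabla\log f$ is bounded, $\ord(\log f)'\ge-1$, and $f$ is bounded whenever $\ord f'\ge-1$.
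\end{lemma}

\begin{proof}
The identities are the chain rule, because $\partial\Phi/\partial x=0$. The other claims follow from the leading term of $f$.
\end{proof}

\subsection{Homogenization}

The \emph{homogenization} of $X=A+\cL$ is the linear model of block diagonal matrices
\[
\widetilde X=\{(tA+U)\oplus t\;:\;t\in\CC,\ U\in\cL\}\;\subseteq\;\S^n\oplus\CC .
\]
The functions $\ell$ and $\ell^\vee$ on $\widetilde X$ involve only the diagonal blocks of $S$ and $W$, so the data may be taken in $\S^n\oplus\CC$.

\begin{lemma}\label{lem:hom}
We have $\ML(\widetilde X)=\ML(X)$ and $\dML(\widetilde X)=\dML(X)$.
\end{lemma}

\begin{proof}
Write an invertible element of $\widetilde X$ as $t(\Sigma\oplus1)$ with $\Sigma\in X$. Let $(Y,V,z)$ stand for $(K,S,1/t)$ in the first case and for $(\Sigma,W,t)$ in the second. Put $R=\<V,Y\>$. The loss on $\widetilde X$ is
\[
z(R+v)-\log\det Y-(n+1)\log z,
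\]
where $v$ is the last entry of the data. Its critical points are the pairs $(Y,z)$ such that $Y$ is critical for $\Phi=zR-\log\det Y$ and the function $\psi=(n+1)/z-R$ takes the value $v$.

The triples $(Y,z,V)$ with $z\ne0$ and $Y$ critical for $\Phi$ form a smooth irreducible variety that dominates the $(z,V)$-space. So for generic $V$ we get a smooth curve with $z$ nonconstant on every component. Its projective model is $\cC$, and the degree of $z$ on $\cC$ is the degree attached to $X$. It suffices to show that $\psi$ and $1/z$ have the same polar divisor.

By \eqref{eq:env}, $zR'=(\log\det Y)'$. Hence $R$ is bounded unless $z\to0$. In that case choose $u$ with $z=u^e$ and let $\nu=\ord\det Y$. Then $zR\to-\nu/e$. The second identity in \eqref{eq:env} shows that $zY=z\nabla R-\nabla\log\det Y$ is bounded, so $-\nu/e\le n$. Therefore $z\psi$ is a unit.
\end{proof}

\subsection{Transversal models}

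Let $L$ be a linear subspace of $\S^n$ or of $\S^n\oplus\CC$, and form $L^\perp$ in the same ambient space.

\begin{dfn}
The space $L$ is \emph{transversal} if $\Sigma P\ne0$ for all nonzero complex $\Sigma\in L$ and $P\in L^\perp$. A model $A+\cL$ is transversal if $\cL$ and $\CC A+\cL$ are.
\end{dfn}

This says that $L$ meets the rank strata transversally away from the origin. The condition is familiar from semidefinite programming and from work on the dual ML degree; see \cite{AGKMS}.

\begin{lemma}\label{lem:generic}
A generic subspace of $\S^n$ is transversal. If $A\notin\cL$ and $X=A+\cL$ is transversal, then so is $\widetilde X$.
\end{lemma}

\begin{proof}
Let $D=\dim\S^n$. The pairs of nonzero matrices with $\Sigma P=0$, each taken up to scaling, form a variety of dimension $D-2$. For each pair, the condition $\Sigma\in L\subseteq P^\perp$ has codimension $D-1$ in the Grassmannian. This proves the first claim.

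The elements of $\widetilde X^\perp$ are the matrices $P_1\oplus(-\<P_1,A\>)$ with $P_1\in\cL^\perp$. Suppose that one of them is annihilated by $(tA+U)\oplus t\ne0$. If $t=0$, then $P_1=0$ because $\cL$ is transversal. If $t\ne0$, then $\<P_1,A\>=0$, and $P_1=0$ because $\CC A+\cL$ is transversal.
\end{proof}

\section{The dual ML degree and the ML degree}\label{sec:first}

In this section $L$ is a linear model in $\S^n$ or a homogenization in $\S^n\oplus\CC$. We let $m$ be the size of its matrices and take $S$ generic in the ambient space. Let $\cC$ be the curve of critical points on $L$ of
\[
\Phi=a\log\det\Sigma+b\log\det(\Sigma+S),\qquad[a:b]\in\mathbb P^1 .
\]
After rescaling $\Sigma$, this is the log-determinant $\alpha$-divergence of \cite{CM}. We put
\[
\varepsilon=a+b,\qquad K_+=(\Sigma+S)^{-1},\qquad P=aK+bK_+ .
\]
The critical equations say that $P\in L^\perp$. At each place we normalize $a$ and $b$ so that both are bounded and one of them equals $1$. By Lemma~\ref{lem:chain}, applied to $\partial\Phi/\partial S=bK_+$,
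\begin{equation}\label{eq:bounded}
bK_+\quad\text{and}\quad\Sigma P=\varepsilon I-bSK_+\quad\text{are bounded at every place.}
\end{equation}

\subsection{Zeros and poles}

Both losses are limits of $\Phi$. Take $b=1$. If $\Sigma=-a\hat\Sigma$, then up to an additive constant
\begin{equation}\label{eq:dualend}
-\Phi/a=-\log\det\hat\Sigma-a^{-1}\log\det(I-aW\hat\Sigma),
\end{equation}
which becomes $\ell^\vee(\hat\Sigma)$ at $a=0$. So each critical point $\Sigma_j$ of the Stein's loss gives a place with local parameter $a$ at which
\begin{equation}\label{eq:zero}
\Sigma=-a\Sigma_j+O(a^2).
\end{equation}
If instead $\Sigma=\hat\Sigma/\varepsilon$, then up to an additive constant
\begin{equation}\label{eq:mlend}
\Phi/\varepsilon=\log\det\hat\Sigma+\varepsilon^{-1}\log\det(I+\varepsilon\hat\Sigma^{-1}S),
\end{equation}
which becomes $\ell(\hat\Sigma)$ at $\varepsilon=0$. So each critical point of the entropy loss gives a place at which $\Sigma$ has a simple pole. We call these $\ML(L)$ places the \emph{likelihood places}. The key step is to recognize them among all poles.

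\begin{prop}\label{prop:poles}
A place at which $\Sigma$ has a pole and $P\to0$ is a likelihood place.
\end{prop}

\begin{proof}
Let $\sigma_1,\dots,\sigma_m$ be the eigenvalues of $W\Sigma$. The eigenvalues of $PS$ are
\[
\lambda_i=\frac a{\sigma_i}+\frac b{\sigma_i+1},
\]
and they tend to zero. Since $P\in L^\perp$ and $\Sigma\in L$,
\begin{equation}\label{eq:trace}
\sum_i\lambda_i\sigma_i=\tr(P\Sigma)=0 .
\end{equation}

Some $\sigma_i$ is unbounded. Otherwise $\det\Sigma$ and $\det(\Sigma+S)$ are bounded. By \eqref{eq:bounded}, $K_+$ is bounded if $b$ is a unit, and $K=(P-bK_+)/a$ is bounded if $a$ is a unit. In either case Cramer's rule would make $\Sigma$ bounded.

If $\sigma_i$ is bounded, then $\lambda_i\sigma_i\to0$. If it is unbounded, then $\lambda_i\sigma_i-\varepsilon\to0$. So \eqref{eq:trace} forces $\varepsilon\to0$. We may take $b=1$ and $\varepsilon=u^e$, and then $a\to-1$. The identity $\lambda_i\sigma_i(\sigma_i+1)=\varepsilon\sigma_i+a$ now shows that every $\sigma_i$ is unbounded. Hence
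\[
h=\log\frac{\det(\Sigma+S)}{\det\Sigma}=-\sum_i\log\Big(1-\frac1{\sigma_i+1}\Big)
\]
is a power series in $u$ without constant term.

Write $\Phi=h+\varepsilon\log\det\Sigma$ and $\ord\det\Sigma=-\kappa e$. The first identity in \eqref{eq:env} gives $h'=-\varepsilon(\log\det\Sigma)'$, so $h=\kappa\varepsilon+o(\varepsilon)$. The second gives
\[
K_+=\nabla h+\varepsilon\nabla\log\det\Sigma=O(\varepsilon),
\]
where the gradient is taken in $S$. In particular the eigenvalues $1/(\sigma_i+1)$ of $K_+S$ are $O(\varepsilon)$. Their sum is $m\varepsilon$ by \eqref{eq:trace}. Thus $h=m\varepsilon+O(\varepsilon^2)$ and $\kappa=m$.

It follows that $K_+/\varepsilon$ is bounded and that its determinant is a unit. So $\varepsilon\Sigma$ converges to an invertible matrix. By \eqref{eq:mlend} the limit is a critical point of the entropy loss. It is nondegenerate, so our place is the corresponding likelihood place.
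\end{proof}

\subsection{The first inequality}

\begin{thm}\label{th:translate}
The inequality $\dML(X)\le\ML(X)$ holds in the following cases:
\begin{enumerate}
\item[(a)] $X=A+\cL$, where $\cL$ is any subspace of $\S^n$ and $A$ is generic;
\item[(b)] $X=I+\cL$, where $\cL$ is a generic subspace of $\S^n_0$ of any dimension.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:hom} we may replace $X$ by $L=\widetilde X$. Consider the last diagonal entry $t$ of $\Sigma$ as a function on $\cC$. Each $\Sigma_j$ in \eqref{eq:zero} is invertible, so its last entry is nonzero. Hence $t$ has $\dML(L)$ simple zeros on components where it is nonconstant, and therefore at least that many poles, counted with multiplicity.

We show that $P\to0$ at every pole of $t$. Proposition~\ref{prop:poles} then leaves at most $\ML(L)$ poles, all simple. Since $P=P_1\oplus(-\<P_1,A\>)$, it is enough to show that $P_1\to0$.

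(a) Include $A$ among the parameters $\theta$. Then $\partial\Phi/\partial A=tP_1$ is bounded by Lemma~\ref{lem:chain}, so $P_1\to0$.

(b) Include a basis $U_1,\dots,U_d\in\S^n_0$ of $\cL$ among the parameters, and write the first block of $\Sigma$ as $tI+U$ with $U=\sum x_iU_i$. Split $P_1$ into its diagonal part $P_\Delta$ and its off-diagonal part $P_o$. Each $\partial\Phi/\partial U_i=x_iP_o$ is bounded, and hence so is $UP_o$. The matrix $(tI+U)P_1$ is bounded by \eqref{eq:bounded}, and it has the same diagonal as $tP_\Delta+UP_o$. Thus $P_\Delta\to0$. If some $x_i$ has a pole, then also $P_o\to0$. If not, then $(tI+U)^{-1}\to0$, and again $P_1\to0$.
\end{proof}

For transversal models we control all poles of $\Sigma$. A symmetry then doubles the bound.

\begin{thm}\label{th:transversal}
Every transversal model satisfies $\ML(X)\ge2\dML(X)-1$. In particular, this holds for generic linear and generic affine models of any dimension.
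\end{thm}

\begin{proof}
Let $L=X$ if $X$ is linear and $L=\widetilde X$ otherwise. By Lemmas~\ref{lem:hom} and~\ref{lem:generic}, $L$ is transversal and has the same two degrees as $X$. Suppose that $\Sigma$ has a pole at some place. Then $P\to0$, for otherwise \eqref{eq:bounded} would make the product of the leading coefficients of $\Sigma$ and $P$ zero. So every pole of $\Sigma$ is a likelihood place.

Fix a linear form $f$ on $L$ and a number $c$. Call $(\Sigma,[a:b])$ a \emph{regular solution} if $\Sigma$ is a nondegenerate critical point of $\Phi$ and $f(\Sigma)-c$ has a simple zero there along the curve. For generic $S$ there are at most $\ML(L)$ regular solutions, because $f(\Sigma)$ has at most that many poles. Regular solutions persist when $S$ is perturbed, so this bound holds for every $S$.

Now take $S$ generic \emph{in $L$}, and let $\delta=\dML(L)$. Since $\delta>0$, the restriction of $W=S^{-1}$ to $L$ is a generic linear form. So the Stein's loss has $\delta$ nondegenerate critical points $\Sigma_1=S,\Sigma_2,\dots,\Sigma_\delta$. They all satisfy $\<W,\Sigma_j\>=m$, so only the first is a multiple of $S$. Choose $f$ with $f(S)=0$ and $f(\Sigma_j)\ne0$ for $j\ge2$, and let $c\ne0$ be small. By \eqref{eq:zero} there are $\delta-1$ regular solutions near $a=0$.

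Since $S\in L$, the involution
\[
(\Sigma,[a:b])\longmapsto(-\Sigma-S,[b:a])
\]
preserves critical points and changes the sign of $f$. Applying it to the solutions for $-c$ gives $\delta-1$ further regular solutions, near $b=0$.

Finally, $\Sigma=-(a/\varepsilon)S$ is critical whenever $ab\varepsilon\ne0$, because $P=0$ there. Its Hessian is $-\frac{\varepsilon^3}{ab}\tr(WUWU)$, which is nondegenerate on $L$. Perturb $f$ so that $f(S)$ is nonzero and much smaller than $c$. The previous solutions persist, and this line contributes one more, near $\varepsilon=0$. Hence $2\delta-1\le\ML(L)$.
\end{proof}

\section{The ML degree and the SSL degree}\label{sec:second}

We now let $\cC$ be the curve of critical points on $X=A+\cL$ of
\[
\Psi=\ell^s+z\log\det\Sigma .
\]
Let $N$ be the degree of $z$ on $\cC$. In this section we write
\[
P=W-KSK+zK,\qquad M=W\Sigma,\qquad Q=P\Sigma=M-M^{-1}+zI .
\]
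The critical equations say that $P\in\cL^\perp$. Note that $PS=QM^{-1}$.

\subsection{Adding a logarithm}

\begin{lemma}\label{lem:N}
We have $N\ge\ML(X)+\dML(\cL)$. If $X$ is linear, then $z$ has degree at least $2\ML(X)$ on a union of components of $\cC$. If moreover $X\ne\S^n$, then $P$ vanishes identically on none of these components.
\end{lemma}

\begin{proof}
Replace $S$ by $zS$ and put $\alpha=z^{-2}$. Then $\Psi/z$ becomes $\ell+\alpha\<W,\Sigma\>$. For small $\alpha$, the $\ML(X)$ critical points of $\ell$ persist. If we substitute $\Sigma=A-U/\alpha$ with $U\in\cL$, the same function becomes
\[
\log\det(U-\alpha A)-\<W,U\>-\alpha\<S,(U-\alpha A)^{-1}\>
\]
up to a constant. At $\alpha=0$ this is $-\ell^\vee(U)$. We obtain $\dML(\cL)$ further nondegenerate critical points, which tend to infinity as $\alpha\to0$.

Now let $X$ be linear and keep $S$ fixed. By \eqref{eq:env} we have $(\ell^s)'=-z(\log\det\Sigma)'$. So $\ell^s$ is bounded where $z$ is bounded, and it is $O(z)$ elsewhere. Since $\tr Q=0$, we have $\tr M=(\ell^s-nz)/2$. The polar divisor of $g=\tr M/z$ is therefore at most the zero divisor of $z$.

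With $\Sigma=\hat\Sigma/z$, the function $\Psi/z$ equals $\ell(\hat\Sigma)+z^{-2}\<W,\hat\Sigma\>$ up to a constant. So each critical point $\hat\Sigma_j$ of $\ell$ gives a place over $z=\infty$, and $g=z^{-2}\<W,\hat\Sigma\>$ there. We have $\<W,\hat\Sigma_j\>\ne0$, because the variety of critical pairs is irreducible and this quantity equals $n$ at $\hat\Sigma=S$. Thus $g$ has $\ML(X)$ double zeros, and $z$ has degree at least $2\ML(X)$ on the components that contain them. Finally, $P/z^2$ tends to $\hat\Sigma_j^{-1}(\hat\Sigma_j-S)\hat\Sigma_j^{-1}$, which is nonzero if $S\notin X$.
\end{proof}

It remains to show that these solutions survive at $z=0$. This is immediate when the two data matrices are unrelated.

\begin{prop}\label{prop:free}
Let $X=A+\cL$ be any affine covariance model, and let $S$ and $W$ be independent generic matrices. Then $\<W,\Sigma\>+\<S,K\>$ has at least $\ML(X)+\dML(\cL)$ critical points on $X$. If $X$ is linear, it has at least $2\ML(X)$.
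\end{prop}

\begin{proof}
Lemma~\ref{lem:N} holds for independent $W$ with the same proof. At a place with $z\to0$ the function $\ell^s$ is bounded. By \eqref{eq:env}, so are $\partial\Psi/\partial W=\Sigma$ and $\partial\Psi/\partial S=K$. Hence $\Sigma$ converges to a critical point of $\ell^s$, which is nondegenerate because $W$ is generic. So the $N$ solutions have distinct limits.
\end{proof}

When $W=S^{-1}$, the same argument gives less.

\begin{lemma}\label{lem:zero}
At a place with $z\to0$, both $\ell^s$ and $Q$ are bounded, and the eigenvalues of $M$ are units. If $P\to0$, then $P$ vanishes identically on that component.
\end{lemma}

\begin{proof}
As before $\ell^s$ is bounded, and hence so is $\partial\Psi/\partial S=K-W\Sigma W=(zI-Q)W$. Let $\sigma_i$ be the eigenvalues of $M$. The eigenvalues $\mu_i=\sigma_i-\sigma_i^{-1}+z$ of $Q$ are bounded, so each $\sigma_i$ is a unit.

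We have $\ell^s=\sum(\sigma_i+\sigma_i^{-1})$ and $\det\Sigma=\det S\prod\sigma_i$. The second identity in \eqref{eq:env}, for the gradient in $S$, therefore reads
\[
-QW=\sum_i\mu_i\,\frac{\nabla\sigma_i}{\sigma_i}.
\]
Suppose that $P\to0$. The eigenvalues $\mu_i/\sigma_i$ of $PS$ then tend to zero, so $\sigma_i\to\pm1$. These limits do not depend on $S$, so $\nabla\sigma_i\to0$. If $Q\ne0$, the right-hand side now has order strictly greater than $\ord Q$, which is absurd.
\end{proof}

\subsection{The second inequality}

\begin{thm}\label{th:ssl}
\begin{enumerate}
\item[(a)] If $X=A+\cL$, where $\cL$ is any subspace of $\S^n$ and $A$ is generic, then $\SSL(X)\ge\ML(X)+\dML(\cL)$.
\item[(b)] If $X$ is a generic linear model of any dimension, then $\SSL(X)\ge2\ML(X)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:N} it suffices to show that, at each relevant place with $z\to0$, the matrix $\Sigma$ converges to a nondegenerate critical point of $\ell^s$. Choose $u$ with $z=u^e$.

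(a) Let $A$ range over a complement of $\cL$ and include it among the parameters. By Lemma~\ref{lem:chain}, $\partial\Psi/\partial A$ is bounded. Since $P\in\cL^\perp$, this means that $P$ is bounded. Together with Lemma~\ref{lem:zero} this shows that
\[
\Sigma P\Sigma=SMQ=S\,(Q^2-zQ+PS)
\]
is bounded.

We complete the square. Put $\rho=(1+z^2/4)^{1/2}$ and $B=(K-zW/2)/\rho$. Then $P=\rho^2(W-BSB)$, and the critical equations become
\[
B\in\cV=\{B: W-BSB\in\cL^\perp\},\qquad(\rho B+zW/2)^{-1}\equiv A\pmod{\cL}.
\]
The scheme $\cV$ depends on neither $z$ nor $A$. If we keep $B$ and $S$ fixed and vary $z$, then $\Sigma=(\rho B+zW/2)^{-1}$ moves with velocity
\[
-\frac{z\Sigma+2\Sigma W\Sigma}{4+z^2}=\frac{z\Sigma-2S-2\Sigma P\Sigma}{4+z^2}.
\]
Let $\dot A$ be the class of this matrix modulo $\cL$. It is bounded at our place, because $\Sigma\equiv A$.

A nondegenerate solution $B$ is locally a function of $(z,A)$, and it is constant along the motion just described. Therefore
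\[
\partial_zF+\dot A\cdot\nabla_AF=0
\]
for every polynomial $F$ in the entries of $B$ with coefficients in $\CC(S)$. This is an identity between algebraic functions, so it holds in $k(\!(u)\!)$. If $F$ were nonzero of order $q\ne0$, the first term would have order $q-e$ and the second would have order at least $q$. Hence every such $F$ is zero or a unit.

It follows that $B$ converges to a matrix $B_0$, and that $B$ and $B_0$ satisfy the same polynomial equations over $\CC(S)$. By Lemma~\ref{lem:zero}, $B_0$ is invertible. So $\Sigma$ converges to the critical point $B_0^{-1}$ of $\ell^s$. The equations of $\cV$ have independent differentials at $B$, by nondegeneracy, and hence also at $B_0$. Thus $\cV$ is smooth of dimension $\dim\S^n/\cL$ at $B_0$. The map $B\mapsto B^{-1}\bmod\cL$ sends $B_0$ to the generic point $A$ of $\S^n/\cL$. By generic smoothness it is \'etale at $B_0$, which means that the critical point is nondegenerate.

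(b) If $X=\S^n$, then $\ML(X)=1$ and $\Sigma=\pm S$ are nondegenerate critical points. Otherwise, consider the components given by Lemma~\ref{lem:N}. By Lemma~\ref{lem:zero}, $P\Sigma$ is bounded and $P$ does not tend to zero. Since $X$ is transversal, $\Sigma$ is bounded. So are $M^{-1}=M-Q+zI$ and $K$. Hence $\Sigma$ converges to a critical point of $\ell^s$ at which $P=W-KSK$ is nonzero.

For generic $X$, every such critical point is nondegenerate. To see this, fix $S$ and let $D=\dim\S^n$. The scheme of pairs $(\Sigma,X)$ with $P\ne0$ and $\Sigma\in X\subseteq P^\perp$ is a bundle over an open subset of the hypersurface $\<W,\Sigma\>=\<S,K\>$. Its fibers are smooth of codimension $D-1$ in the Grassmannian, so it has the same dimension as the Grassmannian. The hypersurface is singular only where $M^2=-I$, and this set has dimension at most $n^2/4<D-1$. A generic $X$ therefore avoids the singular part, and generic smoothness applies.
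\end{proof}

\section{The unrestricted correlation model}\label{sec:corr}

Let $X_n=I+\S^n_0$. Its SSL degree was computed in \cite{AZ} for $n\le4$. Beyond this range one cannot count all solutions.

\begin{prop}\label{prop:infinite}
For $n\ge5$ and generic $S$, the symmetrized Stein's loss has infinitely many complex critical points on $X_n$.
\end{prop}

\begin{proof}
Write $S=EE^T+FF^T$, where $E$ has $n-2$ columns and $F$ has two. The matrices $\Sigma=EE^T-FF^T$ obtained in this way form a variety $O_S$ of dimension $2(n-2)$. They satisfy $KSK=W$, so every point of $O_S\cap X_n$ is critical.

The tangent space of $O_S$ consists of the matrices $EZF^T+FZ^TE^T$. Their diagonals are spanned by the entrywise products of a column of $E$ and a column of $F$. Let $x$ be a vector with distinct positive entries. Take its entrywise powers $x^3,\dots,x^n$ as the columns of $E$, and $x^0,x^2$ as those of $F$. Generalized Vandermonde matrices are invertible, so $S$ is invertible and the products $x^3,\dots,x^{n+2}$ span $\CC^n$.

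Hence, for generic $S$, the map $\operatorname{diag}\colon O_S\to\CC^n$ is dominant, and its generic fiber has dimension $n-4>0$. A diagonal congruence moves a generic value of this map to $(1,\dots,1)$ and keeps $S$ generic.
\end{proof}

The nondegenerate solutions alone already follow the pattern observed in \cite{AZ}.

\begin{thm}\label{th:corr}
For every $n\ge2$ we have $\dML(X_n)<\ML(X_n)<\SSL(X_n)$.
\end{thm}

\begin{proof}
A generic translate $A+\S^n_0$ is congruent to $X_n$, so Theorems~\ref{th:translate}(a) and~\ref{th:ssl}(a) apply. Let $U_0=\mathbf 1\mathbf 1^T-I$, an invertible element of $\S^n_0$.

The Hessian of $\ell^\vee$ at $U_0$ is nondegenerate on $\S^n_0$ exactly when the dual form $\tr(U_0PU_0P)$ is nondegenerate on diagonal matrices $P$. The matrix of the latter form is $U_0$ itself. Hence $\dML(\S^n_0)\ge1$, and the second inequality is strict.

For the first inequality we find one more zero of $t$ in the proof of Theorem~\ref{th:translate}. Write the data as $S_1\oplus s$ and put $b=1$ and $t=a\tau$. At $a=0$ the critical equations for $(U,\tau)$, with $U$ invertible, become
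\[
(U+S_1)^{-1}\in(\S^n_0)^\perp,\qquad\<(U+S_1)^{-1},A\>+\frac1s+\frac1\tau=0 .
\]
For $S_1=I-U_0$, the first equation has the nondegenerate solution $U_0$. So it has a nondegenerate invertible solution for generic $S_1$, and the second equation then determines $\tau\ne0$. This gives a simple zero of $t$ at which $\Sigma$ does not vanish, so it is not among the zeros \eqref{eq:zero}.
\end{proof}

\section{The parity of the ML degree}\label{sec:odd}

The ML degrees of correlation models computed in \cite{AZ}, and those of generic models in \cite[Table~1]{STZ}, are all odd. This needs no genericity.

\begin{thm}\label{th:odd}
The ML degree of every affine covariance model is odd.
\end{thm}

We use a formula of Di Rocco, Gustafsson and Schaffler \cite{DGS}. Let $Y\subseteq\mathbb P(\S^n)$ be an irreducible variety that is smooth outside $\{\det K=0\}$. For generic $S$, the number of critical points of $\log\det K-\<S,K\>$ on the cone over $Y$ is
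\[
(-1)^{\dim Y}\,\chi\big(Y\setminus(\{\det K=0\}\cup\{\<S,K\>=0\})\big).
\]

\begin{proof}[Proof of Theorem~\ref{th:odd}]
By Lemma~\ref{lem:hom} we may assume that the model is a linear space $L$. Take $S$ generic and positive definite, and let $Y$ be the closure of the inverse of $L$. The formula gives $\ML(L)=\pm\chi(F)$, where
\[
F=\{\Sigma\in L:\det\Sigma\ne0,\ \<S,K\>=1\}.
\]
Complex conjugation acts freely on the nonreal points of $F$. So $\chi(F)\equiv\chi_c(F(\RR))\pmod2$, where $\chi_c$ is the additive Euler characteristic of semialgebraic sets.

Let $Z=\{\Sigma\in L:\det\Sigma=0\}$ and fix a positive definite $A\in L$. For real $\Sigma\in L$, simultaneous diagonalization gives
\[
\<S,(\Sigma+xA)^{-1}\>=\sum_{j=1}^r\frac{s_j}{x-x_j},\qquad s_j>0,
\]
where $x_1,\dots,x_r\in\RR$ are the distinct roots of $\det(\Sigma+xA)$. This function takes the value $1$ at exactly $r$ real points. So $F(\RR)$ and $Z(\RR)$ meet every line parallel to $A$ in the same number of points. Projecting to $L/\RR A$, we get $\chi_c(F(\RR))=\chi_c(Z(\RR))$. The involution $\Sigma\mapsto-\Sigma$ of $Z(\RR)$ has exactly one fixed point, so this number is odd.
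\end{proof}

\section{Further examples and open questions}\label{sec:further}

\paragraph{Sharpness.}
Let $X=A+\RR U$ be a line that is not a linear model, and let $r$ be the number of distinct nonzero eigenvalues of $A^{-1}U$. Diagonalizing and clearing denominators, as for pencils in \cite{FMS}, gives
\[
(\dML,\ML,\SSL)=(r,\,2r-1,\,2r).
\]
These values attain the bounds of Theorems~\ref{th:transversal} and~\ref{th:ssl}(a). They also account for the triples $(2,3,4)$ and $(4,7,8)$ that were found in \cite{AZ} for equicorrelation and tridiagonal models. By \cite[Table~1]{STZ}, equality holds in Theorem~\ref{th:transversal} for every generic linear model in $\S^3$. The ray through a positive definite matrix has degrees $(1,1,2)$, so Theorem~\ref{th:ssl}(b) is sharp as well.

\paragraph{Special models.}
We do not know whether $\dML\le\ML$ holds for every affine model. Without transversality, $\Sigma$ can have poles at which $P$ does not tend to zero, and Proposition~\ref{prop:poles} says nothing about them. Some use of the affine structure is unavoidable. Inverting a model exchanges the entropy loss and the Stein's loss, so the inverse of a line with $r=2$ is a curved model with $\dML=3$ and $\ML=2$.

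\paragraph{Dependent data.}
For special models, the only gap between Proposition~\ref{prop:free} and the inequality $\ML\le\SSL$ is the relation $W=S^{-1}$. By Lemma~\ref{lem:N}, it would be enough to show that no nondegenerate critical point of $\Psi$ is lost at $z=0$.

\end{document}
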